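# On the Number of Trajectories Needed for Learning without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) can learn from processes whose empirical measure merely converges weakly. They need a regularization sequence tailored to the process, however, and one trajectory does not suffice to find it. We determine exactly what a fixed number $m\ge2$ of trajectories achieves. Our rule regularizes by twice the largest discrepancy between two trajectories. As their length grows, the resulting SVM attains the Bayes risk on a new trajectory with probability at least $m/(m+1)$. This requires no mixing, stationarity, speed of convergence, or smoothness of the target, and it covers random limit measures and Hilbert-space outputs. We prove that no learning method guarantees a higher probability, even for stationary ergodic data, and that no positive probability can be guaranteed when $m=1$. For stationary ergodic data, we also show that $\Theta(\varepsilon^{-1}\log\delta^{-1})$ long trajectories are necessary and sufficient for excess risk $\varepsilon$ with confidence $1-\delta$.

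## 1. Introduction

Massiani, Trimpe, and Solowjow (2024) introduced *empirical weak convergence* (EWC) to explain why kernel methods succeed on data from dynamical systems. A process is EWC if its empirical measure converges weakly to a limit, which may depend on the path. They show that, under technical conditions, every such process admits a regularization sequence that makes the SVM consistent.

That sequence depends on the law of the process, so the theorem does not provide an algorithm. The obstacle is fundamental: no learning method is consistent for all stationary ergodic processes (Nobel, 1999). Steinwart, Hush, and Scovel (2009) conclude that the regularization cannot be chosen adaptively. The usual response is to assume a mixing rate, which gives up the generality that motivated EWC.

This obstacle concerns a single trajectory, whereas experiments in control and reinforcement learning typically yield a few long ones, which we call *runs*. We therefore fix the number $m$ of runs, let their length grow, and ask for the probability that the learned function misses the Bayes risk on a new run. Our main result is that the minimax value of this probability, for small tolerances, is

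$$
\alpha_1=1,\qquad\qquad \alpha_m=\frac1{m+1}\quad(m\ge2).
$$

One run thus guarantees nothing, two runs succeed two times out of three, and no finite number of runs gives certainty. The value does not depend on the dimension or on the complexity of the target.

The optimum is attained by an ordinary SVM with an explicit regularization parameter (Theorem 3.3). For kernel ridge regression and conditional kernel mean embeddings (CKMEs), that parameter is computed from the maximum mean discrepancy (MMD) between runs. The guarantee follows from a finite-sample oracle inequality that adapts to the unknown speed of EWC. Massiani et al. list such inequalities as an open direction. The harder half of the result is the matching lower bound for all learning methods (Theorem 4.1).

We also bound the risk under the limit measure itself, optimally up to constants (Theorems 3.5 and 4.3). Two complementary results treat runs with different limit measures (Theorem 3.6) and a single run of a fully observed Markov chain (Proposition 3.7).

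Section 2 fixes the setting, Section 3 contains the guarantees, and Section 4 the lower bounds. Apart from that of Theorem 3.3, proofs are in Appendices A and B.

### 1.1 Related work

**Consistency under dependent sampling.** The closest results are the existence theorems of Steinwart et al. (2009) and Massiani et al. (2024), and the impossibility theorem of Nobel (1999), which builds on Adams and Nobel (1998). Hanneke (2021) proves a related impossibility for general processes. Explicit guarantees rely on quantitative assumptions on the dependence. Recent examples are Ziemann and Tu (2022) and Kachaiev, Villa, and Rosasco (2026).

**Several trajectories or domains.** Tu, Frostig, and Soltanolkotabi (2024) dispense with mixing in linear regression when the number of trajectories is at least of the order of the dimension. Dwork, Hu, and Shao (2025) characterize, up to logarithmic factors, how many domains are needed to generalize to a new one. Their criterion resembles ours, but their bounds depend on a combinatorial dimension of a given hypothesis class and family of domains. We compete with all measurable functions and obtain the exact constant.

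**Tools.** Discrepancies between risks come from domain adaptation (Mansour, Mohri, and Rostamizadeh, 2009). Staib and Jegelka (2019) interpret kernel regularization as robustness to MMD perturbations. Our use of exchangeability is that of tolerance regions and conformal prediction (Wilks, 1941; Vovk, Gammerman, and Shafer, 2005). Proposition 3.7 is a variant of the discrepancy principle of Morozov (1966). The lower bounds use features that are only spuriously predictive, in the spirit of Arjovsky et al. (2019).

## 2. Preliminaries and notations

### 2.1 Spaces and processes

Let $\mathcal X$ be Polish, $\mathcal G$ a separable Hilbert space, and $\mathcal Y\subset\mathcal G$ closed and bounded. A process $Z=(X,Y)$ in $\mathcal X\times\mathcal Y$ is *EWC with limit measure $J$* if its empirical measure $\eta_n^Z=n^{-1}\sum_{i\le n}\delta_{Z_i}$ converges weakly, in probability, to the random probability measure $J$.

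Every stationary process is EWC, with almost sure (a.s.) convergence. Its limit measure is the conditional law of $Z_1$ given the invariant $\sigma$-algebra. This follows from Birkhoff's theorem applied to a countable convergence-determining family. If the process is ergodic, $J$ is the law of $Z_1$.

### 2.2 Risks and SVMs

The loss $L:\mathcal Y\times\mathcal G\to[0,\infty)$ is convex in its second argument and satisfies, for some $c>0$,

$$
|L(y,t)-L(y',t')|\le c\,(1+\|t\|+\|t'\|)\,(\|y-y'\|+\|t-t'\|).\tag{1}
$$

This includes the square, hinge, logistic, pinball, and Huber losses. For a probability measure $Q$, the risk is $R_Q(f)=\int L(y,f(x))\,dQ$. The Bayes risk $R_Q^\star$ is its infimum over all measurable $f$.

Let $\mathcal H$ be a separable $\mathcal G$-valued reproducing kernel Hilbert space on $\mathcal X$. We assume that its feature map $\Phi(x)=K(\cdot,x)$ is bounded and continuous in operator norm. For $\lambda>0$, put

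$$
N(f)=1+\|f\|_{\mathcal H}^2,\qquad V_Q(\lambda)=\min_{f\in\mathcal H}\{R_Q(f)+\lambda N(f)\},\qquad A_Q(\lambda)=V_Q(\lambda)-R_Q^\star .
$$

The unique minimizer $f_{Q,\lambda}$ is the SVM solution. The function $V_Q$ is concave, hence continuous, and increases with slope at least $1$.

We call $\mathcal H$ *rich* for $Q$ if $\inf_{\mathcal H}R_Q=R_Q^\star$, or equivalently if $A_Q(\lambda)\to0$ as $\lambda\to0$. For the square loss, the Gaussian kernel on $[0,1]^d$ is rich for every $Q$ (Steinwart and Christmann, 2008).

### 2.3 Discrepancies

**Definition 2.1.** A *discrepancy* is a pseudometric $D$ on probability measures on $\mathcal X\times\mathcal Y$ such that $D(Q_n,Q)\to0$ whenever $Q_n\to Q$ weakly, and

$$
|R_Q(f)-R_{Q'}(f)|\le D(Q,Q')\,N(f)\qquad\text{for all }f\in\mathcal H.\tag{2}
$$

In particular, $V_Q(\lambda)\le V_{Q'}(\lambda+D(Q,Q'))$.

**Lemma 2.2.** *The formula $D(Q,Q')=\sup_{f\in\mathcal H}|R_Q(f)-R_{Q'}(f)|/N(f)$ defines a discrepancy. For the square loss and $K=k\,\mathrm{Id}_{\mathcal G}$, so does the MMD with kernel*

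$$
k(x,x')^2+2k(x,x')\langle y,y'\rangle+\|y\|^2\|y'\|^2 .
$$

The second choice needs only Gram matrices, also when $\mathcal G$ is infinite-dimensional, as for CKMEs.

We fix a discrepancy $D$. By (2) and strong convexity, $f_{Q,\lambda}$ is continuous in $(Q,\lambda)$, so the estimators below are measurable.

## 3. Data-driven regularization of kernel methods

### 3.1 Definition and examples

**Definition 3.1.** Empirical measures $\eta_n^0,\dots,\eta_n^m$, $n\ge1$, are *replicates with limit measure $J$* if they are exchangeable for every $n$ and each converges weakly, in probability, to the same random measure $J$.

Runs $1,\dots,m$ are used for training. Run $0$ is the unseen test run.

**Example 3.2.** The following are replicates.

1. Independent runs of an EWC process with deterministic limit measure, such as a stationary ergodic process.
2. Conditionally i.i.d. runs of a randomly drawn system, if they are EWC with a limit measure determined by the system.
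3. Branches of an *arbitrary* EWC process $Z$. Let $\eta_n^0$ be the empirical measure of $Z_{n+1},\dots,Z_{2n}$. Let $\eta_n^1,\dots,\eta_n^m$ come from conditionally independent copies of this segment given $Z_{1:n}$, as produced by a resettable simulator.

In the third case, the bounded Lipschitz distance between $\eta_n^l$ and $\eta_n^Z$ has the same law for all $l$. It tends to $0$ in probability because $\eta_n^0=2\eta_{2n}^Z-\eta_n^Z$. Hence every branch converges to the path-dependent limit measure of $Z$.

### 3.2 An oracle inequality

Fix any positive sequence $\tau_n\to0$, for instance $\tau_n=1/n$. We pool the training runs into $\bar\eta_n=m^{-1}\sum_{l=1}^m\eta_n^l$ and set

$$
\Delta_n=\max_{1\le j,l\le m}D(\eta_n^j,\eta_n^l),\qquad \lambda_n=2\Delta_n+\tau_n,\qquad f_n=f_{\bar\eta_n,\lambda_n}.\tag{3}
$$

The speed of EWC is measured by the unobserved quantity $\Gamma_n=\max_{1\le l\le m}D(\eta_n^l,J)$, which tends to $0$ in probability.

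**Theorem 3.3.** *Let $m\ge2$. Consider replicates with limit measure $J$, and let $\mathcal H$ be rich for $J$ a.s. For every $n$, with probability at least $m/(m+1)$,*

$$
R_{\eta_n^0}(f_n)\le R_J^\star+A_J(5\Gamma_n+\tau_n).\tag{4}
$$

*In particular, for every $\varepsilon>0$,*

$$
\limsup_{n\to\infty}\ \mathbb P\big[R_{\eta_n^0}(f_n)>R_J^\star+\varepsilon\big]\le\frac1{m+1}.
$$

*Proof.* Let $d_l$ be the distance from $\eta_n^l$ to the nearest of the other $m$ replicates. At most one of $d_0,\dots,d_m$ is strictly larger than all the others. By exchangeability, the event

$$
I_n=\Big\{d_0>\max_{l\ge1}d_l\Big\}
$$

has probability at most $1/(m+1)$.

Since $m\ge2$, we have $d_l\le\Delta_n$ for $l\ge1$. Outside $I_n$, it follows that $d_0\le\Delta_n$, and the triangle inequality gives

$$
\max_{1\le l\le m}D(\eta_n^0,\eta_n^l)\le2\Delta_n.\tag{5}
$$

Whenever (5) holds, averaging (2) over the training runs yields

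$$
R_{\eta_n^0}(f_n)\le R_{\bar\eta_n}(f_n)+\lambda_nN(f_n)=V_{\bar\eta_n}(\lambda_n)\le V_J(\lambda_n+\Gamma_n).
$$

This implies (4), because $\Delta_n\le2\Gamma_n$. The last claim follows from richness. ∎

**Remark 3.4.** Suppose that $\Gamma_n=O_{\mathbb P}(n^{-a})$ and $A_J(\lambda)=O(\lambda^b)$ with $a,b\in(0,1]$. With $\tau_n=1/n$, the excess term in (4) is $O_{\mathbb P}(n^{-ab})$, although the rule uses neither exponent.

On the event $\{\Gamma_n\le\tau_n\}$, the same proof bounds $R_J(f_n)$ by the right-hand side of (4). With $\tau_n=1/\log(n+1)$, the rule is therefore also consistent in the usual sense whenever $\Gamma_n$ decays polynomially.

### 3.3 Risk under the limit measure

We say that $L$ *can be clipped* if some measurable $\pi:\mathcal G\to\mathcal G$ satisfies $L(y,\pi(t))\le\min\{L(y,t),1\}$. For the square loss with $\mathcal Y\subset[0,1]$, take the projection onto $[0,1]$.

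**Theorem 3.5.** *In the setting of Theorem 3.3, let $L$ be a loss that can be clipped. Assume that the replicates are i.i.d. given a $\sigma$-algebra $\mathcal F$ for which $J$ is measurable, and that $\mathbb E[\eta_n^0\mid\mathcal F]\to J$ in total variation, in probability. Then $\mathcal E_n=R_J(\pi\circ f_n)-R_J^\star$ satisfies, for all $\varepsilon\in(0,1)$,*

$$
\limsup_n\mathbb E[\mathcal E_n]\le\frac1{m+1},\qquad\qquad \limsup_n\mathbb P[\mathcal E_n>\varepsilon]\le(1-\varepsilon)^{m-1}.
$$

The assumptions on the replicates hold for independent runs of any stationary ergodic process, where $\mathbb E[\eta_n^0]=J$. They also hold for runs drawn independently from one random ergodic component of a stationary process.

### 3.4 Runs with different limit measures

Independent runs may settle on different attractors. One function can then be optimal for all of them only if their limit measures share a Bayes function. Under this condition, a modified rule applies. Define

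$$
\Delta_n'=\max_{1\le l\le m}\ \min_{1\le j\le m,\,j\ne l}D(\eta_n^j,\eta_n^l),
$$

$$
\theta_n(f)=\inf\big\{\theta>0:\ R_{\eta_n^l}(f)+\Delta_n'N(f)\le V_{\eta_n^l}(\theta)\text{ for }l=1,\dots,m\big\}.
$$

Let $f_n'$ be the first minimizer of $\theta_n$ among the SVM solutions $f_{\bar\eta_n,1/j}$, $j=1,\dots,n$.

**Theorem 3.6.** *Let $m\ge2$, and let $\mathcal H$ be rich for every probability measure. Consider $m+1$ independent runs of an EWC process, with limit measures $J^0,\dots,J^m$. Assume that a deterministic $f^\star$ satisfies $R_{J^0}(f^\star)=R_{J^0}^\star$ a.s. Let $B$ be the event that some measure occurs exactly once among $J^1,\dots,J^m$. Then, for every $\varepsilon>0$,*

$$
\limsup_n\mathbb P\big[R_{\eta_n^0}(f_n')>R_{J^0}^\star+\varepsilon\big]\le\frac1{m+1}+\mathbb P[B].
$$

If the limit measure takes finitely many values, with probabilities $p_i$, then $\mathbb P[B]\le m\sum_ip_i(1-p_i)^{m-1}$. This form of path dependence thus costs only a term exponentially small in $m$.

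### 3.5 One run of transition pairs

For transition pairs, such as those of a fully observed Markov chain, the noise is a martingale difference sequence. One run then suffices for any tolerance fixed in advance.

**Proposition 3.7.** *Let $L$ be the square loss, $Z$ be EWC with limit measure $J$, and $\mathcal H$ be rich for $J$ a.s. Assume that $\mathbb E[Y_n\mid X_{1:n},Y_{1:n-1}]=f^\star(X_n)$ for a bounded measurable $f^\star$, and that $f^\star$ is continuous or $Z$ is stationary. Given $\varepsilon>0$, let $\mu_n$ be the unique solution of*

$$
V_{\eta_n^Z}(\mu_n)=V_{\eta_n^Z}(n^{-1/2})+\varepsilon .
$$

*Then $R_J(f_{\eta_n^Z,\mu_n})\le R_J^\star+\varepsilon+o_{\mathbb P}(1)$.*

The next section shows that this fails completely once the system has hidden states.

## 4. Optimality

In this section, $\mathcal X$ is any uncountable Polish space, $\mathcal Y=\{0,1\}$, and $L$ is the square loss. A *learning method* maps the first $n$ observations of $m$ runs, and possibly an independent random seed, to a function $f_n:\mathcal X\to\mathbb R$. We only require joint measurability in the data, the seed, and $x$. The $m$ training runs and the test run are independent.

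**Theorem 4.1.** *Let $\alpha<1$ if $m=1$, and $\alpha<1/(m+1)$ if $m\ge2$. There is $\varepsilon>0$, depending only on $m$ and $\alpha$, with the following property. For every learning method, some stationary ergodic process, with marginal $J$, satisfies*

$$
\limsup_n\mathbb P\big[R_{\eta_n^0}(f_n)>R_J^\star+\varepsilon\big]>\alpha .
$$

Since $\varepsilon$ is chosen first, the bound also applies to methods that know the tolerance. Together with Theorem 3.3, it gives the announced value.

**Corollary 4.2.** *Let $\mathcal X=[0,1]^d$ and*

$$
\alpha_m=\sup_{\varepsilon>0}\ \inf_{\text{methods}}\ \sup_{\text{processes}}\ \limsup_n\ \mathbb P\big[R_{\eta_n^0}(f_n)>R_J^\star+\varepsilon\big].
$$

*The inner supremum may range over stationary ergodic processes or over EWC processes with deterministic limit measure. In both cases, $\alpha_1=1$ and $\alpha_m=1/(m+1)$ for $m\ge2$. The SVM (3) with a Gaussian kernel attains the latter value.*

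**Theorem 4.3.** *Let $m\ge1$ and $0<\varepsilon<1/24$. For every learning method, some stationary ergodic process, with marginal $J$, satisfies*

$$
\limsup_n\mathbb P\big[R_J(f_n)>R_J^\star+\varepsilon\big]>\tfrac12(1-24\varepsilon)^m .
$$

Taking $24\varepsilon=1/(m+1)$ and using Theorem 3.5, the minimax asymptotic expected excess risk over stationary ergodic processes lies between $1/(48e(m+1))$ and $1/(m+1)$.

Likewise, let $\varepsilon\le1/48$ and $\delta\le1/4$. Excess risk $\varepsilon$ with asymptotic confidence $1-\delta$ requires at least $\log(1/(2\delta))/(48\varepsilon)$ runs, and $1+\lceil\varepsilon^{-1}\log(1/\delta)\rceil$ runs suffice.

**Idea of the construction.** The labels are fair coin flips. The input contains sensors, each of which reports a hidden state and occasionally misreports it, but only when the label is $1$. If the state is the same in all runs and at all times, an unusual reading reveals the label, and a good method must use it. If the state varies slowly, the reading is independent of the label in the long run. Relying on it is then very costly on a run that starts in another state.

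A Baire category argument forces a method to cope with a long chain of such alternatives at the same sample size. Averaging over the chain gives the exact constant.

## 5. Conclusion and outlook

The regularization that SVMs need under EWC can be read from the disagreement between a few runs. The resulting failure probability $1/(m+1)$ is optimal among all learning methods. Repeating an experiment thus replaces assumptions on the speed of mixing, at a cost that is known exactly.

The exact constant concerns the loss on a new run. For the risk under the limit measure, our bounds match only up to constant factors. We also do not claim that the rate in $n$ in (4) is optimal for well-behaved processes. Obtaining fast rates together with the optimal confidence is a natural next step.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.2

The function $\varrho(z,z')=\|y-y'\|+\|\Phi(x)-\Phi(x')\|$ is a bounded continuous pseudometric. Since $f(x)=\Phi(x)^*f$, condition (1) gives a constant $C$ with

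$$
|L(y,f(x))-L(y',f(x'))|\le C\,N(f)\,\varrho(z,z').
$$

The first formula is therefore a pseudometric satisfying (2). It is bounded by $C\,\mathbb E[\varrho(W,W')]$ for every coupling $(W,W')$ of $Q$ and $Q'$. Skorokhod's representation theorem and dominated convergence show that it vanishes along weakly convergent sequences.

For the second claim, let $\phi$ be the feature map of $k$. Write $f(x)=F\phi(x)$, where $F$ is Hilbert–Schmidt with norm $\|f\|_{\mathcal H}$. Then $\|y-f(x)\|^2=\langle u,\psi(x,y)\rangle$, with

$$
u=(F^*F,\,-\sqrt2F,\,1),\qquad \psi(x,y)=\big(\phi(x)\otimes\phi(x),\ \sqrt2\,y\otimes\phi(x),\ \|y\|^2\big).
$$

The map $\psi$ is a feature map of the stated kernel, so the MMD equals $\|\int\psi\,d(Q-Q')\|$. Since $\|u\|^2\le\|f\|^4+2\|f\|^2+1=N(f)^2$, inequality (2) holds. As $\psi$ is bounded and continuous, the same coupling argument gives weak continuity. ∎

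### A.2 Proof of Theorem 3.5

Let $M_n$ be the conditional probability that (5) fails, given $\mathcal F$ and the training runs. The proof of Theorem 3.3 shows that $\mathbb E[M_n]\le1/(m+1)$.

The clipped test loss $R_{\eta_n^0}(\pi\circ f_n)$ is at most $1$, and it is at most $V_J(5\Gamma_n+\tau_n)$ when (5) holds. Its conditional expectation is the risk of $\pi\circ f_n$ under $\mathbb E[\eta_n^0\mid\mathcal F]$. Convergence in total variation and richness thus give

$$
\mathcal E_n\le M_n+o_{\mathbb P}(1).
$$

Since $0\le\mathcal E_n\le1$, the bound on the expectation follows.

Now condition on $\mathcal F$ and $\eta_n^1$. The variables $D_l=D(\eta_n^l,\eta_n^1)$, $l\in\{0,2,\dots,m\}$, are i.i.d. with some distribution function $G$. If (5) fails, then $D_0>\Delta_n\ge\max_{l\ge2}D_l$. Hence

$$
M_n\le\min_{2\le l\le m}\big(1-G(D_l)\big).
$$

Each $G(D_l)$ stochastically dominates a uniform variable on $[0,1]$, so $\mathbb P[M_n>t]\le(1-t)^{m-1}$. Apply this with $t<\varepsilon$ and let $t\uparrow\varepsilon$. ∎

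### A.3 Proof of Theorem 3.6

Pass to a subsequence along which the limit superior is attained and all runs converge a.s. We first show that $\theta_n(f_n')\to0$ a.s. outside $B$. On that event, $\Delta_n'\to0$.

Put $\bar J=m^{-1}\sum_{l=1}^mJ^l$. Because $f^\star$ is a common Bayes function, $R_{\bar J}^\star=m^{-1}\sum_lR_{J^l}^\star$. Fix $\theta>0$, choose $j$ with $mA_{\bar J}(1/j)<\theta$, and let $g_n=f_{\bar\eta_n,1/j}$.

The sequence $(g_n)$ is bounded in $\mathcal H$, so (2) gives $\limsup_nR_{\bar J}(g_n)\le V_{\bar J}(1/j)$. Each excess risk $R_{J^l}(g_n)-R_{J^l}^\star$ is nonnegative, and hence at most $m$ times their average. For $l=1,\dots,m$, we obtain

$$
\limsup_n\big\{R_{\eta_n^l}(g_n)+\Delta_n'N(g_n)\big\}<R_{J^l}^\star+\theta\le V_{J^l}(\theta)=\lim_nV_{\eta_n^l}(\theta).
$$

Thus $\theta_n(f_n')\le\theta_n(g_n)\le\theta$ for large $n$, as claimed.

The event $I_n$ from the proof of Theorem 3.3 still has probability at most $1/(m+1)$. Outside it, some $l\ge1$ satisfies $D(\eta_n^0,\eta_n^l)\le\Delta_n'$. Then

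$$
R_{\eta_n^0}(f_n')\le V_{\eta_n^l}\big(\theta_n(f_n')+\tfrac1n\big)\le V_{J^0}\big(\theta_n(f_n')+\tfrac1n+\Delta_n'+D(\eta_n^0,J^0)\big).
$$

The right-hand side tends to $R_{J^0}^\star$ a.s. outside $B$. ∎

### A.4 Proof of Proposition 3.7

Write $\eta_n=\eta_n^Z$ and $\Gamma_n=D(\eta_n,J)$. By the subsequence criterion, we may assume that EWC holds a.s. Then $R_{\eta_n}(f^\star)\to R_J(f^\star)$ a.s., by weak convergence if $f^\star$ is continuous and by Birkhoff's theorem if $Z$ is stationary.

Let $e_i=Y_i-f^\star(X_i)$ and $S_n=n^{-1}\sum_{i\le n}\Phi(X_i)e_i$. The partial sums of $\sum_ii^{-3/4}\Phi(X_i)e_i$ form an $L^2$-bounded martingale in $\mathcal H$, so they converge a.s. Kronecker's lemma gives $n^{1/4}S_n\to0$ a.s. Likewise, $n^{-1}\sum_{i\le n}\langle e_i,f^\star(X_i)\rangle\to0$ a.s.

Expanding the square yields, for every $f\in\mathcal H$,

$$
R_{\eta_n}(f)\ge R_{\eta_n}(f^\star)+\frac2n\sum_{i\le n}\langle e_i,f^\star(X_i)\rangle-2\langle S_n,f\rangle .
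$$

Since $n^{-1/2}\|f\|^2-2\langle S_n,f\rangle\ge-n^{1/2}\|S_n\|^2$, we get $\liminf_nV_{\eta_n}(n^{-1/2})\ge R_J(f^\star)\ge R_J^\star$. Conversely, $V_{\eta_n}(n^{-1/2})\le V_J(n^{-1/2}+\Gamma_n)\to R_J^\star$. Therefore $V_{\eta_n}(\mu_n)\to R_J^\star+\varepsilon$.

If $\mu_n<\Gamma_n$ held infinitely often, then $V_{\eta_n}(\mu_n)\le V_J(2\Gamma_n)\to R_J^\star$ along those indices, a contradiction. So $\mu_n\ge\Gamma_n$ eventually, and (2) gives $R_J(f_{\eta_n,\mu_n})\le V_{\eta_n}(\mu_n)$. ∎

## Appendix B. Proofs for Section 4

Projecting predictions onto $[0,1]$ does not increase the loss, so we assume that all predictions lie in $[0,1]$.

### B.1 A family of hidden Markov processes

Fix a finite alphabet $\mathsf A$ with at least two letters and two laws $w,w'$ on it, where $w_*=\min_aw(a)>0$. Fix also $\gamma_1,\dots,\gamma_r\in(0,1]$, and set $g_k=\gamma_j$ whenever $k\equiv j\pmod r$.

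We work on

$$
\mathcal X=\prod_{k\ge1}\mathsf A^{4^k}
$$

and call the $k$-th factor *block $k$*. This is a Cantor set, so it embeds into every uncountable Polish space.

The parameters of the family are a finite set $S\subset\mathbb N$ and a sequence of rates $\rho\in[0,1]^{\mathbb N}$. All runs share an *environment*. It consists of positions $s_k$, uniform on $\{1,\dots,4^k\}$, and letters $a_k\sim w'$ for $k\in S$, all independent. Given the environment, the runs are independent, and each is generated with independent randomness as follows.

1. The labels $Y_t$ are i.i.d. and uniform on $\{0,1\}$.
2. For $k\in S$, the hidden state is $\xi_k(t)=a_k$ at all times. For $k\notin S$, it starts with law $w$ and, at each step, is redrawn from $w$ with probability $\rho_k$.
3. Sensor $k$ reads $U_k(t)=\xi_k(t)$, with one exception: if $Y_t=1$, then with probability $g_k$ the reading is a fresh draw from $w$.
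4. Block $k$ of $X_t$ contains $U_k(t)$ at position $s_k$ and fresh draws from $w$ elsewhere.

Let $\mathbb P_{S,\rho}$ be the joint law of the environment, the $m+1$ runs, and the learner's seed.

Given the environment, a run is stationary. Denote its marginal by $J_S$. Under $J_S$, all entries other than the sensors in $S$ are i.i.d. with law $w$, independently of the label and of those sensors. Thus $J_S$ depends only on $(s_k,a_k)_{k\in S}$, and not on $\rho$.

If all rates are positive, a run is also ergodic given the environment. Indeed, it is a factor of a countable product of independent stationary processes, each of which is mixing in the sense of ergodic theory.

Call an event *$(S,n)$-observable* if it is determined by $(s_k,a_k)_{k\in S}$, the seed, and the first $n$ observations of the $m+1$ runs. The failure events in Theorems 4.1 and 4.3, with $J=J_S$, are of this kind.

**Lemma B.1.** *If $E$ is $(S,n)$-observable, then $\rho\mapsto\mathbb P_{S,\rho}[E]$ is continuous on $[0,1]^{\mathbb N}$ for the product topology.*

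*Proof.* Condition on all labels. The blocks, each taken together with its part of the environment, are then independent.

For $k\notin S$, the observations of block $k$ form $4^k$ columns in $\mathsf A^{(m+1)n}$. Given $s_k$, these are independent, and all but the one at position $s_k$ have law $w^{\otimes(m+1)n}$. Compare this with pure noise, where every column has that law. Since $s_k$ is uniform, the likelihood ratio is an average of $4^k$ variables. Under pure noise, they are i.i.d., have mean $1$, and are bounded by $C=w_*^{-(m+1)n}$. The average has variance at most $C4^{-k}$, so the total variation distance is at most $\sqrt C\,2^{-k}$.

Let $k_0$ exceed all elements of $S$. Replacing all blocks beyond $k_0$ by pure noise changes the probability of $E$ by at most $\sqrt C\,2^{-k_0}$, uniformly in $\rho$. After this replacement, the probability is a polynomial in $\rho_1,\dots,\rho_{k_0}$. Hence $\mathbb P_{S,\rho}[E]$ is a uniform limit of continuous functions. ∎

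The next lemma transfers a guarantee for ergodic processes to processes in which some hidden states never move.

**Lemma B.2.** *For all $S$ and $n$, let $E_n^S$ be $(S,n)$-observable. Assume that*

$$
\limsup_n\mathbb P_{S,\rho}[E_n^S\mid\text{environment}]\le\alpha
$$

*for every $S$, every $\rho\in(0,1]^{\mathbb N}$, and every environment. Let $\beta>\alpha$. Then there are indices $k_1<\dots<k_r$ and rates $\rho^*$ such that, with $S_i=\{k_1,\dots,k_i\}$:*

1. *$g_{k_j}=\gamma_j$ and $\rho^*_{k_j}=0$ for $j=1,\dots,r$;*
2. *all other rates are positive, and all but finitely many equal $1$;*
3. *$\limsup_n\mathbb P_{S_i,\rho^*}[E_n^{S_i}]\le\beta$ for $i=0,\dots,r$.*

*Proof.* We first prove an extension property. For every $S$, every finite word $\sigma$ over $(0,1]$ has a finite extension $\sigma'$ over $(0,1]$ such that

$$
\limsup_n\mathbb P_{S,\rho}[E_n^S]\le\beta\quad\text{for all }\rho\in[0,1]^{\mathbb N}\text{ beginning with }\sigma'.\tag{6}
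$$

The positive sequences beginning with $\sigma$ form a Polish space. By Lemma B.1, its subsets

$$
C_{n_0}=\{\rho:\ \mathbb P_{S,\rho}[E_n^S]\le\beta\text{ for all }n\ge n_0\}
$$

are closed. By the assumption and the reverse Fatou lemma, they cover the space. Baire's theorem gives an $n_0$ for which $C_{n_0}$ has nonempty interior. This set contains all positive sequences beginning with some extension $\sigma'$ of $\sigma$. By continuity, the inequalities defining $C_{n_0}$ persist when later rates are allowed to vanish. This proves (6).

Apply the extension property to $S_0=\emptyset$ and the empty word, obtaining $\sigma_0$. Given $\sigma_{i-1}$, choose $k_i\equiv i\pmod r$ larger than its length. Pad $\sigma_{i-1}$ with ones up to length $k_i$, and apply the extension property with $S_i$ to obtain $\sigma_i$.

Finally, continue $\sigma_r$ with ones and replace the entries $k_1,\dots,k_r$ by $0$. Call the result $\rho^*$. It agrees with $\sigma_i$ except at the positions in $S_i$, whose rates do not affect $\mathbb P_{S_i,\rho}$. Hence (6) gives the third claim. ∎

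We write $\mathbb P_i=\mathbb P_{S_i,\rho^*}$ and call the sensors $k_1,\dots,k_r$ *special*. In run $l$, their hidden states form a vector $v^l\in\mathsf A^r$ that is constant in time. Under $\mathbb P_i$, its first $i$ coordinates are common to all runs and have law $w'$. Its other coordinates are i.i.d. with law $w$, independently across runs.

Given $s=(s_k)$ and $v^0,\dots,v^m$, the runs are independent, and **their law does not depend on $i$**.

### B.2 Accuracy for one hidden state forces errors for another

Fix $s$. Let $Q_v$ be the law of one observation when the special hidden states equal $v$. Let $b_j(v)\le1/4$ be the Bayes risk under $Q_v$ for predicting the label from the first $j$ special sensors. It depends only on $v_1,\dots,v_j$. Under $\mathbb P_i$, we have $R_{J_{S_i}}^\star=b_i(v^0)$.

For Theorem 4.1, we use the parameters

$$
c_0=\tfrac12,\qquad\gamma_j=\frac{c_{j-1}}{100},\qquad c_j=c_{j-1}\gamma_jw_*,\qquad\varepsilon=\frac{c_r}{200}.\tag{7}
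$$

We say that $f$ *passes level $j$ at $v$* if $R_{Q_v}(f)\le b_j(v)+2\varepsilon$.

**Lemma B.3.** *Suppose that $f$ passes level $j$ at $v$. If $v'\ne v$ agrees with $v$ in all coordinates after the $j$-th, then $f$ passes no level at $v'$.*

*Proof.* Let $\tilde Q$ be obtained from $Q_v$ by making the special sensors after the $j$-th always report their hidden state. The total variation distance between the two laws is at most $\frac12\sum_{i>j}\gamma_i\le c_j/100$. The Bayes risk of $\tilde Q$ is $b_j(v)$. Since the loss lies in $[0,1]$, the excess risk of $f$ under $\tilde Q$ is at most $2\varepsilon+c_j/100\le c_j/50$.

Let $\nu$ be the law on $\mathcal X$ under which the special sensors read $v'$ and all other entries are i.i.d. with law $w$. Under $\tilde Q$, the special sensors read $v'$ with probability at least $\frac12\prod_{i\le j}\gamma_iw_*=c_j$. Given this event, the input has law $\nu$, and the label is $1$ because $v'\ne v$. The excess risk is the squared $L^2$ distance to the regression function, so

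$$
\|f-1\|_{L^2(\nu)}\le 50^{-1/2}<1/7 .
$$

Under $Q_{v'}$, the label is $0$ with probability $1/2$, and the input then has law $\nu$. Consequently,

$$
R_{Q_{v'}}(f)\ge\tfrac12\|f\|_{L^2(\nu)}^2>\tfrac12\left(\tfrac67\right)^2>\tfrac14+2\varepsilon .\qquad∎
$$

### B.3 Proof of Theorem 4.1

Fix $\beta>\alpha$, with $\beta<1$ if $m=1$ and $\beta<1/(m+1)$ otherwise. We choose $\mathsf A,w,w',r$ below, depending only on $m$ and $\beta$, and define $\varepsilon$ by (7).

Suppose that some method has asymptotic failure probability at most $\alpha$ for every stationary ergodic process. Then Lemma B.2 applies to the events

$$
E_n^S=\{R_{\eta_n^0}(f_n)>R_{J_S}^\star+\varepsilon\}.
$$

**Reduction to the hidden vectors.** Under $\mathbb P_i$, condition on $s$, $v^0$, and $f_n$. The test run is then stationary with marginal $Q_{v^0}$.

Consider two observations at lag $h\ge1$, and the event that every nonspecial hidden state is redrawn between them. This event is independent of the first observation. Given the event, the second observation is an independent draw from $Q_{v^0}$. The covariance of the two losses is therefore at most $\sum_{k\notin S_r}(1-\rho_k^*)^h$ in absolute value.

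This bound is summable in $h$ by Lemma B.2. Hence $R_{\eta_n^0}(f_n)-R_{Q_{v^0}}(f_n)$ has mean square $O(1/n)$. Writing

$$
P_i(n)=\mathbb P_i[f_n\text{ does not pass level }i\text{ at }v^0],
$$

we conclude that

$$
\limsup_nP_i(n)\le\beta,\qquad i=0,\dots,r.\tag{8}
$$

We contradict (8) with lower bounds that hold for every $n$.

**The case $m=1$.** Let $w=w'$ be uniform on $M$ letters. Then the law of $(s,v^1,f_n)$ is the same under all $\mathbb P_i$. Let $z$ be an independent uniform vector in $\mathsf A^r$, and put

$$
v^{(i)}=(v^1_1,\dots,v^1_i,z_{i+1},\dots,z_r).
$$

The triple $(s,f_n,v^{(i)})$ has the law of $(s,f_n,v^0)$ under $\mathbb P_i$.

With probability $(1-1/M)^r$, the vectors $z$ and $v^1$ differ in every coordinate. In that case, for $i<j$, the vectors $v^{(i)}$ and $v^{(j)}$ are distinct and agree after coordinate $j$. By Lemma B.3, there is at most one $i$ for which $f_n$ passes level $i$ at $v^{(i)}$. Thus

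$$
\frac1{r+1}\sum_{i=0}^rP_i(n)\ge\frac r{r+1}\Big(1-\frac1M\Big)^r .
$$

Choosing $r$ and then $M$ large makes the right-hand side exceed $\beta$, contradicting (8).

**The case $m\ge2$.** Let $\mathsf A=\{0,1\}$, $w(0)=q\in(0,1)$, and $w'(0)=1$. Let $T$ be the first coordinate at which one of the training vectors $v^1,\dots,v^m$ equals $1$, with $T=\infty$ if there is none. For $0\le i<t\le r$,

$$
\mathbb P_i[T=t]=(1-q^m)\,q^{m(t-1-i)}.\tag{9}
$$

Fix $t$. Let $v$ be obtained from $v^0$ by setting its first $t-1$ coordinates to $0$, and put $W=(s,f_n,v)$. Given $T=t$, the law of $W$ is the same under all $\mathbb P_i$ with $i<t$. Moreover, the coordinates $v^0_{i+1},\dots,v^0_{t-1}$ are i.i.d. with law $w$ and independent of $W$, while the first $i$ coordinates vanish.

Let $u=u(W)$ be the smallest number in $\{0,\dots,t-1\}$ such that $f_n$ passes level $t-1-u$ at $v$. Put $u=t$ if there is none. Write $i=t-1-d$. Under $\mathbb P_i$, given $T=t$ and $W$, we bound the probability that $f_n$ does not pass level $i$ at $v^0$.

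- If $d<u$, then $f_n$ does not pass level $i$ at $v$. Failure therefore occurs when $v^0=v$, which has probability $q^d$.
- If $d\ge u$, then $f_n$ passes level $j=t-1-u\ge i$ at $v$. By Lemma B.3, failure occurs when $v^0_{j+1},\dots,v^0_{t-1}$ all vanish but $v^0_{i+1},\dots,v^0_j$ do not all vanish. This has probability $q^u(1-q^{d-u})=q^u-q^d$.

Denote these lower bounds by $h_u(d)\in[0,1]$, and define them by the same formulas for all $d\ge0$. Put

$$
\vartheta=1-\frac{1-q^m}{1-q^{m+1}}=\frac{q^m}{1+q+\dots+q^m}\le\frac12 .
$$

Summing geometric series gives, for every $u$,

$$
(1-q^m)\sum_{d\ge0}q^{md}h_u(d)=(1-\vartheta)\big(1-q^{(m+1)u}\big)+\vartheta\,q^{(m+1)u}\ \ge\ \vartheta .
$$

The terms with $d\ge t$ contribute at most $q^{mt}$. Using (9) and integrating over the common conditional law of $W$, we obtain

$$
\sum_{i=0}^{t-1}\mathbb P_i\big[T=t\text{ and }f_n\text{ does not pass level }i\text{ at }v^0\big]\ge\vartheta-q^{mt}.
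$$

Summing over $t=1,\dots,r$ yields

$$
\frac1r\sum_{i=0}^{r-1}P_i(n)\ge\vartheta-\frac1{r(1-q^m)} .
$$

As $q\uparrow1$, we have $\vartheta\to1/(m+1)$. Choosing $q$ close to $1$ and then $r$ large makes the right-hand side exceed $\beta$. This contradicts (8). ∎

### B.4 Proof of Theorem 4.3

Take $r=1$, $\gamma_1=1$, $\mathsf A=\{0,1\}$, $w'(0)=1$, and $w(1)=p=24\varepsilon$. Put $q=1-p$ and

$$
E_n^S=\{R_{J_S}(f_n)>R_{J_S}^\star+\varepsilon\}.
$$

If the claim is false for some method, Lemma B.2 applies with $\alpha=q^m/2$. Choose $\beta$ with $\alpha<\beta<q^m/(1+q^m)$.

Fix $s$. Let $\nu$ be the law on $\mathcal X$ under which the special sensor reads $1$ and all other entries are i.i.d. with law $w$. Under $J_{S_1}$, this reading has probability $p/2$, and the regression function equals $1$ there. Under $J_{S_0}$, it has probability $p$, and the regression function equals $1/2$. In both cases, the conditional law of the input is $\nu$.

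A function $f$ with excess risk at most $\varepsilon$ under both measures would satisfy

$$
\tfrac12\le\|f-1\|_{L^2(\nu)}+\|f-\tfrac12\|_{L^2(\nu)}\le12^{-1/2}+24^{-1/2}<\tfrac12 ,
$$

so no such function exists.

Under $\mathbb P_0$, the special hidden state is $0$ in all training runs with probability $q^m$. Given this event, $(s,f_n)$ has the same law as under $\mathbb P_1$. Therefore

$$
\mathbb P_0[E_n^{S_0}]\ge q^m\big(1-\mathbb P_1[E_n^{S_1}]\big).
$$

Letting $n\to\infty$ gives $\beta\ge q^m(1-\beta)$, which contradicts the choice of $\beta$. ∎
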